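# Unbounded Denominators for Packing Odd Circuits in Nearly Planar Eulerian Graphs

Claude

*Autonomous unpublished manuscript*

Geelen and Guenin proved that, for a signed graph with Eulerian edge-capacities and no odd-$K_5$ minor, the linear program for packing odd circuits has an integral optimal solution. We show that no bound on the denominators survives the addition of a single edge, even when the covering program has an integral optimal solution. For each $n$ we construct an Eulerian graph that is planar after the deletion of one edge, and whose fractional packing number equals the size of a minimum odd-circuit cover, but which has a $1/k$-integral optimal packing only when $n$ divides $k$. The construction encodes any system $Az=\mathbf 1$, $z\ge 0$ with $A$ nonnegative and integral, so, for each fixed $k$, deciding whether such a packing exists is NP-hard. The graphs embed in the torus, and the case $n=4$ gives a negative answer to a question of Pfeiffer on multicommodity flows.

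*Key Words:* signed graphs; odd circuits; multicommodity flows; fractionality.

## 1. INTRODUCTION

Let $(G,\Sigma)$ be a *signed graph*, that is, a graph $G$ together with a set $\Sigma\subseteq E(G)$. A circuit is *odd* if it has an odd number of edges in $\Sigma$, and an *odd-circuit cover* is a set of edges meeting all odd circuits. For capacities $w\in\mathbb Z_+^{E(G)}$, the covering and packing problems have the dual relaxations

$$\min\Big\{\sum_g w_gx_g:\ x(C)\ge 1\text{ for each odd circuit }C,\ x\ge0\Big\},\tag{P}$$

$$\max\Big\{\sum_{C\text{ odd}} y_C:\ \sum_{C\ni g}y_C\le w_g\text{ for each edge }g,\ y\ge0\Big\}.\tag{D}$$

The capacities are *Eulerian* if their sum at each vertex is even. For a positive integer $k$, a vector $y$ is *$1/k$-integral* if $ky$ is integral. We write odd-$K_5$ for $(K_5,E(K_5))$, and refer to [3] for minors of signed graphs. The following result strengthens a theorem of Guenin [4].

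**1.1** (Geelen and Guenin [3]). *If $(G,\Sigma)$ has no odd-$K_5$ minor and $w$ is Eulerian, then* (P) *and* (D) *have integral optimal solutions.*

We ask whether 1.1 extends to a larger class once a fixed denominator is allowed in (D). An odd-$K_5$ minor can make the optimal value itself fractional. We set that obstruction aside by *assuming* that (P) has an integral optimal solution. Even then, one crossing is enough to produce every denominator.

**Theorem 1.2.** *For each $n\ge2$ there is a signed graph on $6n+2$ vertices, with Eulerian capacities, such that*

(i) *the graph can be drawn in the plane with one crossing, between two edges of capacity $n-1$;*

(ii) (P) *has an integral optimal solution; and*

(iii) (D) *has a $1/k$-integral optimal solution if and only if $n$ divides $k$.*

Our main result reduces one of the two crossing capacities to 1, and simulates a whole linear system.

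**Theorem 1.3.** *Let $A$ be a nonnegative integral matrix with no zero row or column, whose entries sum to $m$. In time polynomial in $m$ one can construct a signed graph $(G,\Sigma)$ with $O(m^2)$ vertices, and positive Eulerian capacities $w$, each $O(m^2)$, such that*

(i) *$G$ can be drawn in the plane with one crossing, and one of the two crossing edges has capacity $1$; and*

(ii) *for every $k$,* (D) *has a $1/k$-integral solution of value $w(\Sigma)$ if and only if $Az=\mathbf 1$, $z\ge0$ has a $1/k$-integral solution.*

Since $\Sigma$ is an odd-circuit cover, a solution of value $w(\Sigma)$ is optimal, and it shows that (P) has an integral optimal solution. Also, a graph with one crossing embeds in every closed surface other than the sphere, since the crossing can be removed with a handle or a crosscap.

The capacities and signs in Theorem 1.3 can be eliminated. Replace each edge $g$ by $w_g$ internally disjoint paths, of length 3 if $g\in\Sigma$ and of length 2 otherwise. The resulting graph $G'$ is simple and Eulerian, and embeds wherever $G$ does. By (i) it is *nearly planar*, meaning that the deletion of some edge leaves a planar graph.

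Consider $(G',E(G'))$ with unit capacities. One edge from each path of length 3 gives a cover of size $w(\Sigma)$. Solutions of (D) for $G'$ project to solutions for $G$. Conversely, a $1/k$-integral solution for $G$ is a list of odd circuits using each edge $g$ at most $kw_g$ times, and these uses can be shared among the $w_g$ paths with at most $k$ on each. Thus (ii) holds for $G'$ as well.

**Corollary 1.4.** *For each $n\ge1$ there is a simple, nearly planar, Eulerian graph $G$ such that, for $(G,E(G))$ with unit capacities,* (P) *has an integral optimal solution, while* (D) *has a $1/k$-integral optimal solution if and only if $n$ divides $k$. If $n=2^r$, then $G$ can be chosen with size polynomial in $r$.*

*Proof.* Use the equation $nz=1$. For $n=2^r$, use instead $z_0=1$ together with $z_{i-1}+z_i'=1$ and $2z_i+z_i'=1$ for $1\le i\le r$. ∎

**Corollary 1.5.** *For each fixed $k\ge1$ it is NP-hard to decide whether* (D) *has a $1/k$-integral optimal solution. This holds even for $(G,E(G))$ with unit capacities, where $G$ is simple, nearly planar, toroidal and Eulerian, and an integral optimal solution of* (P) *is given.*

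*Proof.* Given a family of triples, it is NP-complete to decide whether some set meets each triple exactly once (Schaefer; see [2, LO4]). Let $A$ be $k$ times the triple–element incidence matrix. The constant vector $1/(3k)$ solves $Az=\mathbf 1$, so the cover of size $w(\Sigma)$ is optimal for (P). A nonnegative $1/k$-integral solution exists precisely when the required set does. ∎

Say that a class of graphs has *bounded denominators* if there is a $k$ with the following property: for every $G$ in the class, every $\Sigma$, and every Eulerian $w$ for which (P) has an integral optimal solution, (D) has a $1/k$-integral optimal solution. For two natural kinds of classes, 1.1 already accounts for every such case.

**Theorem 1.6.** (a) *The graphs embeddable in a given closed surface have bounded denominators if and only if the surface is the sphere.*

(b) *A minor-closed class whose excluded minors are simple and 3-connected has bounded denominators if and only if it does not contain $K_5$.*

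Part (a) follows from 1.1 and Theorem 1.2, and part (b) is proved in Section 5. In Theorem 1.3 the capacity of the second crossing edge grows with $m$. We do not know whether the denominators are bounded when both crossing edges have capacity 1.

The idea of representing linear equations by a flow in which certain arcs must carry equal amounts is due to Itai [6]. The work here lies in enforcing such constraints in an undirected graph that is planar apart from one unit edge. We prove Theorem 1.2 first, since it shows the mechanism in a small example.

## 2. MULTICOMMODITY FLOWS

Our examples are best described as flow problems. Call the edges of $\Sigma$ *demand edges* and the others *supply edges*. A *flow* is a feasible solution $y$ of (D) that uses only circuits with exactly one demand edge, and that *saturates* each demand edge, meaning that its constraint in (D) is tight. We identify such a circuit with its path of supply edges.

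**2.1.** *The solutions of* (D) *of value $w(\Sigma)$ are precisely the flows. Hence, if a flow exists, then $\Sigma$ is optimal for* (P), *and the optimal solutions of* (D) *are precisely the flows.*

*Proof.* Every feasible $y$ satisfies $\sum_C y_C\le\sum_C y_C|C\cap\Sigma|\le w(\Sigma)$, with equality throughout exactly when $y$ is a flow. ∎

We control flows by a standard length argument. Given positive lengths $\ell$ on the supply edges, let $\operatorname{dist}(d)$ be the length of a shortest supply path joining the ends of $d\in\Sigma$.

**Lemma 2.2.** *Suppose that*

$$\sum_{g\notin\Sigma}\ell_gw_g=\sum_{d\in\Sigma}w_d\operatorname{dist}(d).\tag{1}$$

*Then every flow uses only shortest paths and saturates every supply edge. Conversely, if some flow has these two properties, then* (1) *holds.*

*Proof.* For a flow $y$ we have $\sum_d w_d\operatorname{dist}(d)\le\sum_P y_P\,\ell(P)\le\sum_g\ell_gw_g$. The two properties say that the two inequalities are tight. ∎

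Seymour [14] proved that, if $G$ is planar and $w$ is Eulerian, then an integral flow exists whenever a flow exists. Here, as throughout, $G$ includes the demand edges. Lomonosov [8] showed that, with no restriction on $G$, three demand edges can force arbitrarily large denominators. Huang, Mari, Mathieu and Vygen [5] gave constant-factor approximations for maximum integral multiflows when $G$ embeds in a fixed orientable surface.

Pfeiffer [12] asked whether an edge-disjoint paths problem with $G$ toroidal must have a half-integral solution if it has a quarter-integral one, and gave a counterexample on the double torus. The question is recorded in Schrijver's list of open problems [13], and we know of no earlier answer. Take $n=4$ in Theorem 1.2, whose proof exhibits a flow, and replace capacities by parallel edges.

**Corollary 2.3.** *There is an Eulerian edge-disjoint paths problem on $26$ vertices, whose supply and demand edges together embed in the torus and in the projective plane, that has a quarter-integral solution but no half-integral solution.*

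Middendorf and Pfeiffer [9] proved NP-completeness of the integral flow problem for planar instances, and separately for Eulerian instances. Pfeiffer proved it for half-integral flows when $G$ is planar after the deletion of a *vertex* (see [13, Part VII]). Naves [10] proved it for integral flows in a planar supply graph with two crossing demands on the outer face, without the Eulerian condition. By 2.1, the proof of Corollary 1.5 gives NP-hardness for every fixed denominator in Eulerian instances that have a flow and are one unit *edge* away from Seymour's theorem.

## 3. TWO LADDERS

In this section we prove Theorem 1.2. Both of our main constructions start from a plane graph of supply edges, called *walls*.

Consider a square face bounded by four walls. To place a *hub of capacity $\omega$* in it, add a vertex inside the face. Join this vertex to the top-right and bottom-left corners by supply edges, called *spokes*, and to the other two corners by demand edges. All four new edges have capacity $\omega$. The hub forms a triangle with each side of the square, and each triangle has exactly one demand edge. Vertices of this kind already occur in the $K_{2,3}$ example of Okamura and Seymour [11].

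We always give walls length 1 and spokes length 2.

**3.1.** *No shortest path has a hub as an internal vertex. In a flow that uses only shortest paths, the demands of a hub are carried by its four triangles. The top and bottom triangles carry a common amount $x$, and the left and right triangles each carry $\omega-x$.*

*Proof.* The ends of the two spokes are joined by two walls, which proves the first statement. Each demand of the hub has distance 3, attained only by its two triangles. The four triangles carry $2\omega$ in total, so they saturate both spokes. Hence any two triangles sharing an edge at the hub carry $\omega$ together. ∎

*Proof of Theorem 1.2.* Take a left ladder with rails $a_0\dots a_n$ and $b_0\dots b_n$ and rungs $a_ib_i$. Take a right ladder with rails $c_0\dots c_n$ and $d_0\dots d_n$ and rungs $c_id_i$. Draw the rails from left to right in the order $a,b,c,d$, with index $0$ at the top. Identify $b_0$ with $c_0$, and $b_n$ with $c_n$. These are the walls, and their capacities are as follows.

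| | rail edges | rungs $0$ and $n$ | other rungs |
|---|---|---|---|
| left ladder | $n-1$ | $1$ | $2$ |
| right ladder | $1$ | $n-1$ | $2$ |

Place a hub of capacity 1 in each of the $2n$ squares of the ladders. Add demand edges $e=a_0d_n$ and $f=a_nd_0$ of capacity $n-1$, drawn in the outer face so that they cross once.

There are $6n+2$ vertices. The total capacity is $4$ at a hub, $2n$ at each end of $e$ and $f$, $6$ at $c_i$ and $d_i$ for $0<i<n$, and $2n+2$ at every other vertex. So the capacities are Eulerian.

**3.2.** *There is a $1/n$-integral flow that saturates every edge.*

*Proof.* In the notation of 3.1, take $x=1/n$ at each left hub and $x=1-1/n$ at each right hub. For each $i$ with $0<i<n$, send $1-1/n$ along each of the paths

$$a_0\dots a_i\,b_i\dots b_n\,d_n\qquad\text{and}\qquad a_n\dots a_i\,b_i\dots b_0\,d_0,$$

and send $1/n$ along each of

$$a_0\,c_0\dots c_i\,d_i\dots d_n\qquad\text{and}\qquad a_n\,c_n\dots c_i\,d_i\dots d_0.$$

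This meets the demands $e$ and $f$.

A left rail edge, or an end rung on the right, lies on $n-1$ of these paths and one triangle, each carrying $1-1/n$. A right rail edge, or an end rung on the left, lies on $n-1$ paths and one triangle, each carrying $1/n$. Every other rung carries $2(1-1/n)+2/n=2$. In each case the total is the capacity. ∎

Number the squares of each ladder $1,\dots,n$ from the top. Let $X_{ij}$ consist of the two rail edges of the $i$th left square and the two rail edges of the $j$th right square.

**3.3.** *We have $\operatorname{dist}(e)=\operatorname{dist}(f)=n+2$. A shortest path for $e$ or $f$ contains exactly one left rung, and exactly one edge of each $X_{ij}$.*

*Proof.* By 3.1 such a path consists of walls. Choose a permutation $\sigma$ of $\{1,\dots,n\}$ with $\sigma(i)=j$. The sets $X_{h\sigma(h)}$, the set of left rungs and the set of right rungs partition the walls into $n+2$ cuts of the graph of walls. Each cut separates the ends of $e$ and the ends of $f$. The paths in 3.2 have length $n+2$, so a shortest path meets each cut exactly once. ∎

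The flow in 3.2 therefore uses only shortest paths. By Lemma 2.2, every flow uses only shortest paths and saturates all walls.

Fix any flow. Let $x_i$ and $x_j'$ be the values of $x$ in the $i$th left square and the $j$th right square. The set $X_{ij}$ has capacity $2n$, and so does the set of left rungs. By 3.3, the demands $e$ and $f$ use $2(n-1)$ of each. Hence

$$2(1-x_i)+2(1-x'_j)=2\quad\text{for all }i,j,\qquad\qquad 2\sum_{i=1}^n x_i=2.$$

The first family of equations makes all $x_i$ equal, and then the last gives $x_i=1/n$. So a $1/k$-integral flow exists only if $n$ divides $k$. The theorem now follows from 3.2 and 2.1. ∎

## 4. ONE UNIT EDGE

In this section we prove Theorem 1.3. The crossing demands again join opposite corners of a rectangle. Most of the work previously done by $e$ is now handed to demands inside the faces, and the faces that still need $e$ are placed in series along one path.

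*Proof of Theorem 1.3.* Write each equation of $Az=\mathbf 1$ as a sum of variables with coefficient 1, repeating variables where necessary. Number the resulting terms $1,\dots,m$ so that those of each equation are consecutive. Call $h$ *first* or *last* if it is the first or last term of its equation. Choose a permutation $\pi$ of $\{1,\dots,m\}$ that sends the occurrences of each variable to consecutive numbers.

Take a board of unit squares with $3m$ rows and $2m+1$ columns. Let $(i,j)$ denote the square in the $i$th row from the top and the $j$th column from the left. For each variable, merge the squares $(m+\pi(h),m+1)$, where $h$ runs over its occurrences, into one rectangle of width 1. These rectangles and the remaining squares are the *rooms*. The walls are the unit grid segments on the boundaries of rooms.

The following squares, for $1\le h\le m$, are *special*. All other rooms are *ordinary*.

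| type | square | present for |
|---|---|---|
| I | $(h,\ h)$ | all $h$ |
| II | $(h,\ h+1)$ | $h$ not last |
| III | $(m+\pi(h),\ h)$ | all $h$ |
| IV | $(m+\pi(h),\ m+1+h)$ | all $h$ |
| V | $(2m+h,\ m+1+h)$ | all $h$ |
| VI | $(2m+h+1,\ m+1+h)$ | $h$ not last |

Denote them by $\mathrm I_h,\dots,\mathrm{VI}_h$. Read from top to bottom, or from left to right, the special rooms in each line of the board are as follows. A bracketed room is omitted when it does not exist, and column $m+1$ has no special room.

$$\begin{array}{ll}
\text{column }h: & [\mathrm{II}_{h-1}],\ \mathrm I_h,\ \mathrm{III}_h\\
\text{column }m+1+h: & \mathrm{IV}_h,\ \mathrm V_h,\ [\mathrm{VI}_h]\\
\text{row }h: & \mathrm I_h,\ [\mathrm{II}_h]\\
\text{row }m+\pi(h): & \mathrm{III}_h,\ \mathrm{IV}_h\\
\text{row }2m+h: & [\mathrm{VI}_{h-1}],\ \mathrm V_h
\end{array}\tag{2}$$

Place a hub in each special room. In each ordinary room, join the top-left and bottom-right corners by a demand edge. Outside the board, add a demand edge $e$ from its top-left corner to its bottom-right corner, and a demand edge $f$ from its bottom-left corner to its top-right corner. This defines $(G,\Sigma)$. It has $O(m^2)$ vertices, and its only crossing is between $e$ and $f$.

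By 3.1, the shortest paths for $e$ are the paths of walls that move only right and down. Those for $f$ move only right and up. Those for the demand of an ordinary room are the two halves of its boundary.

Let $P_0$ be the following shortest path for $e$. It follows the left and bottom sides of $\mathrm I_1,\dots,\mathrm I_m$, goes $m$ steps down and one step right, and then follows the left and bottom sides of $\mathrm V_1,\dots,\mathrm V_m$.

Define a *reference routing* as follows.

- Send one unit for $e$ along $P_0$.
- For each wall, send two units for $f$ along a shortest path containing that wall. Such a path exists because the vertical grid lines and the top and bottom of the board consist entirely of walls.
- In each ordinary room, send one unit along each half of the boundary.
- In each special room, send one unit along each of the four triangles.

For every edge $g$, whether supply or demand, let $w^0_g$ be the total amount on the circuits containing $g$. Thus $w_e^0=1$, and $w^0_g=2$ for each edge $g$ inside a room.

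Call the top wall of column $h$ an *entrance* if $h$ is first. Call the bottom wall of column $m+1+h$ an *exit* if $h$ is last. Obtain $w$ from $w^0$ by adding 2 on each entrance and subtracting 2 on each exit. The construction takes polynomial time, and all capacities are $O(m^2)$.

**4.1.** *The capacities $w$ are positive and Eulerian. Every flow uses only shortest paths and saturates every wall.*

*Proof.* Each wall has $w^0_g\ge3$, so $w$ is positive. The vector $w^0$ is a sum of circuits and $w\equiv w^0\pmod 2$, so $w$ is Eulerian. The reference routing shows that $w^0$ satisfies (1). There are as many entrances as exits, so $w$ satisfies (1) too, and Lemma 2.2 applies. ∎

It remains to prove (ii). For a room $F$, let $T_F,L_F,B_F,R_F$ be the characteristic vectors of the sets of walls on its top, left, bottom and right sides. Given numbers $\alpha_F,\beta_F,\gamma_F$, and omitting subscripts, put

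$$\Delta_F=\alpha(T+R-L-B)+\beta(T+L-R-B)+\gamma(T+B-L-R).$$

The equations

$$\alpha=b-l,\qquad \beta=t+l,\qquad \gamma=t-b\tag{3}$$

define a linear bijection between the triples $(\alpha,\beta,\gamma)$ and the quadruples $(t,l,b,r)$ with $t+l=b+r$. Substituting gives

$$\Delta_F=2(tT+lL-bB-rR).\tag{4}$$

We regard $F$ as giving the values $t,l,b,r$ to the walls on its top, left, bottom and right sides. A *labelling* is a choice of one quadruple for each room such that

- (L1) $t+l=b+r$ in every room, while $t=b$ and $l=r$ in every ordinary room;
- (L2) two rooms that share a wall give it the same value; and
- (L3) entrances and exits receive the value 1, and all other walls on the boundary of the board receive the value 0.

In particular, the values along a row or column change only at special rooms.

**4.2.** *A family of triples corresponds under* (3) *to a labelling if and only if $\gamma_F=0$ for every ordinary room and $\sum_F\Delta_F=w-w^0$.*

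*Proof.* The first condition is (L1). A wall inside the board is on the top or left side of one room and on the bottom or right side of another. So, by (4), the sum vanishes on that wall exactly when the two rooms agree. On the boundary, $w-w^0$ is $2$ on entrances, $-2$ on exits and $0$ elsewhere. By (4), equality there is (L3). ∎

**4.3.** *If there is a $1/k$-integral flow, then there is a labelling in which $b-l$ is a nonnegative multiple of $1/k$ in each room $\mathrm I_h$.*

*Proof.* Let $y$ be such a flow. By 4.1, its load on the walls differs from that of the reference routing by $w-w^0$. We compute this difference one demand at a time.

Let $P$ be a shortest path for $e$, and sum $T_F+R_F-L_F-B_F$ over the rooms on the lower-left side of $P$. Walls between two such rooms cancel. What remains is the characteristic vector $\chi^P$, minus that of the left and bottom sides of the board. Consequently

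$$\chi^P-\chi^{P_0}=\sum_F\varepsilon_F(P)\,(T_F+R_F-L_F-B_F),$$

where $\varepsilon_F(P)\in\{0,1\}$ for each room on the upper-right side of $P_0$. This includes each $\mathrm I_h$.

By the same argument, two shortest paths for $f$ differ by a combination of the vectors $T_F+L_F-R_F-B_F$. The demand of an ordinary room $F$ contributes a multiple of $T_F+R_F-L_F-B_F$. By 3.1, the demands of a special room $F$ contribute a multiple of $T_F+B_F-L_F-R_F$.

Thus $w-w^0=\sum_F\Delta_F$, with $\gamma_F=0$ in ordinary rooms. In a special room only $e$ contributes to $\alpha_F$, so $\alpha_F=\sum_P y_P\varepsilon_F(P)$, summed over the paths for $e$. Now apply 4.2 and (3). ∎

**4.4.** *If there is a $1/k$-integral flow, then $Az=\mathbf 1$, $z\ge0$ has a $1/k$-integral solution.*

*Proof.* Take the labelling from 4.3, and put $u_h=b(\mathrm I_h)$. We use (2) and (L3) throughout. Since $l(\mathrm I_h)=0$, the number $u_h$ is a nonnegative multiple of $1/k$, and

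$$r(\mathrm I_h)=t(\mathrm I_h)-u_h.$$

If $h$ is first, then $t(\mathrm I_h)=1$. If $h$ is last, then $r(\mathrm I_h)=0$. If $h$ is not last, then $\mathrm{II}_h$ has $t=r=0$, and hence $b=l$; this says that $t(\mathrm I_{h+1})=r(\mathrm I_h)$. Therefore the $u_h$ belonging to any one equation sum to 1.

The room $\mathrm{III}_h$ has $t=u_h$ and $l=b=0$, so it has $r=u_h$. This value continues along row $m+\pi(h)$ to the left side of the merged room in column $m+1$. That room gives a single value to all walls on its left side. So $u_h$ depends only on the variable occurring in term $h$, and these numbers form the required solution. ∎

For the converse, let $z$ be a nonnegative $1/k$-integral solution of $Az=\mathbf 1$.

**4.5.** *There is a $1/k$-integral labelling with all values in $[0,1]$, in which $b\ge l$ in the rooms of types* I *and* V, *and $b=l$ in the other special rooms.*

*Proof.* Let $u_h$ be the value of term $h$ under $z$. Let $s_h$ be the sum of the terms of the same equation up to and including $h$. Label the special rooms as follows.

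| room | $t$ | $l$ | $b$ | $r$ |
|---|---|---|---|---|
| $\mathrm I_h$ | $1-s_h+u_h$ | $0$ | $u_h$ | $1-s_h$ |
| $\mathrm{II}_h$ | $0$ | $1-s_h$ | $1-s_h$ | $0$ |
| $\mathrm{III}_h$ | $u_h$ | $0$ | $0$ | $u_h$ |
| $\mathrm{IV}_h$ | $0$ | $u_h$ | $u_h$ | $0$ |
| $\mathrm V_h$ | $u_h$ | $s_h-u_h$ | $s_h$ | $0$ |
| $\mathrm{VI}_h$ | $s_h$ | $0$ | $0$ | $s_h$ |

Each line of the table satisfies $t+l=b+r$ and the stated conditions. Note that $s_h-u_h$ is $0$ if $h$ is first and is $s_{h-1}$ otherwise, and that $s_h=1$ if $h$ is last. It follows that consecutive special rooms in each line of (2) agree, and that the values at the two ends of the line are those required by (L3).

Extend the values unchanged along rows and columns through the ordinary rooms, using the value 0 down column $m+1$. This is consistent in a merged room, because all rows through it carry the value of the same variable. ∎

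**4.6.** *There is a $1/k$-integral flow.*

*Proof.* Take the labelling from 4.5, and define $\alpha_F,\beta_F,\gamma_F$ by (3). These are multiples of $1/k$, with $|\alpha_F|\le1$, $|\gamma_F|\le1$ and $0\le\beta_F\le2$.

In an ordinary room, send $1+\alpha_F$ along the top and right sides, and $1-\alpha_F$ along the left and bottom sides. In a special room, put $1+\gamma_F$ on the top and bottom triangles, and $1-\gamma_F$ on the other two. This saturates all edges inside rooms.

For $i=1,\dots,k$, obtain a path $P_i$ from $P_0$ by replacing the left and bottom sides of $F$ with its top and right sides, for each room $F$ of type I or V with $\alpha_F\ge i/k$. Send $1/k$ for $e$ along each $P_i$. Since $0\le\alpha_F\le1$ in these rooms, exactly $k\alpha_F$ of the paths are switched at $F$. In all other special rooms $\alpha_F=0$.

Finally, orient the walls rightwards and upwards. The reference routing of $f$ is a single-commodity flow in this acyclic digraph, with at least 2 units on every arc. Add to it the circulation $\sum_F\beta_F(T_F+L_F-R_F-B_F)$. Each wall occurs with a negative sign for at most one room, and $0\le\beta_F\le2$, so the result is nonnegative. It is $1/k$-integral and has value $w_f$. Hence it decomposes into paths for $f$ whose weights are multiples of $1/k$.

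All demands are now met. The total load on the walls is $w^0+\sum_F\Delta_F$, which equals $w$ by 4.2. ∎

Part (ii) follows from 2.1, 4.4 and 4.6. ∎

## 5. EXCLUDING OTHER MINORS

In this section we prove Theorem 1.6(b). The construction substitutes the $K_{2,3}$ example of [11] into itself. Recursive substitution of this kind was used for flow-cut gaps by Lee and Raghavendra [7] and by Chekuri, Shepherd and Weibel [1].

*Proof of Theorem 1.6(b).* If the class does not contain $K_5$, then 1.1 applies. So suppose that it contains $K_5$, and fix $r\ge1$.

Given $\kappa_1,\dots,\kappa_r\in\{1,2\}$, we define signed graphs $H_0,\dots,H_r$ with capacities, each having an ordered pair of terminals. Let $H_0$ consist of two isolated terminals. If $H_{i-1}$ has terminals $a,p$, obtain $H_i$ by adding

- vertices $b,q,s$;
- supply edges $aq,as,bp,bq,bs$ of capacity 1, and a supply edge $ap$ of capacity $\kappa_i$; and
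- demand edges $pq,qs,sp$ of capacity 1.

The terminals of $H_i$ are $a,b$, and the new supply edges have length $2^{i-1}$. By induction, for $i\ge1$ the terminals are at distance $2^i$ in $H_i$. Define $\delta_i\in[0,1]$ by $\delta_0=0$ and $1+2\delta_i=\kappa_i+\delta_{i-1}$.

**5.1.** *The demands of $H_i$, together with an extra demand $\delta_i$ between its terminals, can be routed so as to saturate every supply edge. The extra demand uses paths of length $2^i$, and the demands added at step $j$ use paths of length $2^j$.*

*Proof.* We use induction on $i$. Write $\delta=\delta_i$, and send $\delta$ along $apb$. For each of $pq$ and $sp$, send $(1+\delta)/2$ through $a$ and $(1-\delta)/2$ through $b$. For $qs$, send $(1-\delta)/2$ through $a$ and $(1+\delta)/2$ through $b$.

The load is 1 on each new supply edge except $ap$, where it is $1+2\delta=\kappa_i+\delta_{i-1}$. Divert the excess $\delta_{i-1}$ through $H_{i-1}$, using the induction hypothesis. This changes no path length. ∎

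Let $H$ be the graph $H_r$ for the sequence $(2,1,\dots,1)$, which has $\delta_r=2^{-r}$. Let $H'$ be the graph $H_r$ for $(2,2,\dots,2)$, which has $\delta_r=1-2^{-r}$. Identify the terminals of $H$ with those of $H'$, and join them by a demand edge of capacity 1. Call the result $(G,\Sigma)$, with capacities $w$.

The graph $G$ is built by gluing copies of $K_5$ along edges. So each of its simple 3-connected minors is a minor of $K_5$, and $G$ belongs to the class. By 5.1 there is a flow that saturates every edge.

**5.2.** *This flow uses only shortest paths.*

*Proof.* Consider the five vertices $a,b,p,q,s$ of step $i$, say in $H$. Take a supply path between two of them that passes through none of the others and avoids the edges of step $i$. There are two possibilities.

The path may join $a$ to $p$ in $H_{i-1}$, and then it has length at least $2^{i-1}$. Otherwise it joins $a$ to $b$, and then it has length at least $2^i$. Indeed, if $i<r$ its edge at $b$ has length $2^i$, and if $i=r$ the path lies in $H'$.

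Hence the distances among these five vertices are those of the $K_{2,3}$ added at step $i$. These are the lengths attained in 5.1. ∎

By Lemma 2.2, every flow $y$ uses only shortest paths and saturates every edge. Let $\xi(y)$ be the amount that demands outside $H$ send through $H$, minus the amount that demands of $H$ send through $H'$. Each such passage is a shortest path between the terminals, so it has length $2^r$. Counting the length used in $H$ gives

$$\sum_{g\in E(H)\setminus\Sigma}\ell_gw_g=\sum_{d\in E(H)\cap\Sigma}w_d\operatorname{dist}(d)+2^r\,\xi(y).$$

So $\xi(y)$ is the same for all flows, and the flow from 5.1 shows that it equals $2^{-r}$.

The capacities $2w$ are Eulerian and admit a flow. If $y$ is a $1/k$-integral flow for $2w$, then $\xi(y)=2\xi(y/2)=2^{1-r}$ is a multiple of $1/k$, so $2^{r-1}$ divides $k$. Since $r$ was arbitrary, 2.1 shows that the class does not have bounded denominators. ∎
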